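# Linear Capture and Exact Speeds of Dual Descent Methods for Definable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dual descent method of Bento, Cruz Neto, Soubeyran and Sousa Júnior, with a quasi-distance equivalent to the norm. We keep their standing assumptions and suppose that the objective function is definable in an o-minimal structure, for instance semialgebraic. In this setting the desingularizing function can be removed from their main theorem. A sequence that starts close enough to a point, in position and in value, and does not fall below its level, has length at most a constant times the sum of the initial distance and the square root of the initial gap. This fails for general Kurdyka–Łojasiewicz functions. We then obtain two-sided rates. Every sequence terminates, converges at least linearly, or follows a one-dimensional gradient flow up to bounded factors in space and time. The last case includes sequences that escape to infinity. Only finitely many flows are needed for each limit point, and for each limit value at infinity. Each of them is also followed by a primal descent sequence with suitable constants.

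**Keywords** Dual descent · Quasi-distance · O-minimal structure · Kurdyka–Łojasiewicz property · Capture theorem · Exact rate of convergence

**Mathematics Subject Classification** 90C30 · 49J52 · 03C64

## 1 Introduction

This paper sharpens, for definable objective functions, the convergence theory of the dual descent method of Bento, Cruz Neto, Soubeyran and Sousa Júnior [1]. In the primal scheme of Attouch, Bolte and Svaiter [2,3], a subgradient at the new iterate is controlled by the length of the step. In the dual scheme, which builds on Alaa and Pierre [4], the decrease of the objective function $f$ controls both the subgradient and the step. In [1], steps are measured by a quasi-distance $q$, and the method models an agent who reduces a tension through worthwhile changes.

The main theorem of [1] is a capture result. Let $f$ have the Kurdyka–Łojasiewicz (KL) property at $\tilde x$, with desingularizing function $\varphi$. A sequence that starts near $\tilde x$ and does not fall below the level $f(\tilde x)$ has finite length, and it stays in a ball whose radius is of the order of
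$$q(\tilde x,x^0)+\sqrt{f(x^0)-f(\tilde x)}+\varphi\big(f(x^0)-f(\tilde x)\big).$$
For a KL exponent $\theta\in\,]1/2,1[$, the distance to the limit is $O(k^{-(1-\theta)/(2\theta-1)})$. The primal and dual methods are then compared through such upper bounds.

At a degenerate critical point, the term with $\varphi$ can be much larger than the other two. Moreover, upper bounds alone cannot tell which of two methods is faster. We address both points under the standing assumptions of [1], when $f$ is definable in an o-minimal structure.

- Theorem 3.1 removes the term with $\varphi$, at the price of a constant factor that does not depend on $\tilde x$. The size of the admissible neighborhood does depend on $\tilde x$.
- Theorem 3.2 gives two-sided estimates for every sequence that neither terminates nor converges at least linearly, including unbounded ones. For semialgebraic $f$, the distance has exact order $k^{1/(2-\ell)}$ and the gap has exact order $k^{\ell/(2-\ell)}$. Here $\ell$ lies in a finite set of rationals determined by $f$ and the limit point (or the limit value, for unbounded sequences).
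- Theorem 5.1 shows that, when the constants of the methods are left free, primal and dual methods have exactly the same sublinear speeds and escape speeds.

Definability is stronger than the KL property, and Example 3.1 shows that Theorem 3.1 is false under the KL property alone. On the other hand, Example 5.1 shows that the gain in both the capture radius and the rate can be arbitrarily large, even for nonnegative polynomials in two variables.

The relation with earlier work is as follows.

(i) Abstract descent schemes were developed further in [5–8], and capture or length estimates appear in [3,9,10]. These estimates are expressed through a desingularizing function, and the rates are upper bounds.

(ii) For gradient *curves* of analytic functions, Kurdyka, Mostowski and Parusiński [11] discovered the finite set of characteristic exponents and compared the remaining length with the distance to the limit. This is the model for Theorem 3.2. See [12] for o-minimal structures, [13] for curves that go to infinity, and Choi and Hung [14] for exact rates of analytic flows. Do, Jentzen and Kuckuck [15] proved the definable gradient conjecture by decomposing the radius–energy plane, which we also use.

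These works concern gradient flows or small perturbations of them. A descent sequence obeys only two inequalities, and its secants need not converge: for $f=\|\cdot\|^2$, one may halve the iterate and rotate it arbitrarily at each step.

(iii) Bounding lengths by a definable curve of points of almost least slope is an idea of Kurdyka [16]. Bounds proportional to the radius of a ball are due to D'Acunto and Kurdyka [17]. Lemma 3.1 adapts these ideas to $f(x)+z^2$; auxiliary variables of this kind are familiar from inexact methods (see [8]). The further step taken here compares different radii. To double its radius, a sequence must cross one of finitely many curves in the radius–energy plane, and near $\tilde x$ no curve can be used twice.

Section 2 collects the tools. Section 3 contains the main results, and Sect. 4 interprets them. Section 5 compares the primal and dual methods, and Sect. 6 concludes.

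## 2 Preliminaries on Nonsmooth Analysis and Definable Functions

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. We write $\partial f$ for its limiting subdifferential and put
$$s(x):=\operatorname{dist}(0,\partial f(x)),$$
with $s(x)=+\infty$ if $\partial f(x)=\emptyset$. The point $x$ is critical if $s(x)=0$. If $x^k\to x$, $f(x^k)\to f(x)$ and $s(x^k)\to0$, then $x$ is critical.

We fix an o-minimal structure on the real field, and "definable" refers to it. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter and the exponential function; see [18]. Sets described by first-order formulas in definable data are definable. In particular, $s$ is definable if $f$ is. We use the following facts.

**(D1) Choice** [18]. A definable family of nonempty sets has a definable selection.

**(D2) Monotonicity** [18]. The domain of a definable function of one variable splits into finitely many points and open intervals. On each interval the function is $C^2$, and either constant or strictly monotone. In a definable family, the number of pieces is bounded and the break points can be chosen definably.

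In particular, one-sided limits exist in $[-\infty,+\infty]$. L'Hôpital's rule therefore holds in both directions: if $u,\psi$ are definable, $\psi'\ne0$, and either $u,\psi\to0$ or $|\psi|\to\infty$, then $\lim u'/\psi'=\lim u/\psi$.

**(D3) Chain rule.** Let $f$ be definable and let $\xi$ be a definable curve in $\operatorname{dom}f$. For all but finitely many $t$,
$$(f\circ\xi)'(t)=\langle w,\xi'(t)\rangle\qquad\text{for every }w\in\partial f(\xi(t)).$$
This follows from the projection formula [19, Corollary 9], since $\xi$ lies piecewise in a single stratum.

**(D4) Power growth** [20]. Suppose that the structure is polynomially bounded. A positive definable function, defined near $0^+$ or near $+\infty$, is then asymptotic to $\alpha r^\ell$ for some $\alpha>0$ and $\ell\in\mathbb R$. In the semialgebraic and globally subanalytic cases, $\ell$ is rational.

**(D5) Equivalence relations.** A definable equivalence relation on a subset of $\mathbb R$ has finitely many classes with nonempty interior. Indeed, the union of the interiors of the classes is definable and open, so it is a finite union of open intervals. By connectedness, each of these intervals lies in one class.

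We write $u\lesssim u'$ if $u\le Cu'$ for some constant $C$, for all large indices or near the endpoint under consideration. We write $u\asymp u'$ if $u\lesssim u'\lesssim u$. These implicit constants may depend on the sequence being studied.

## 3 Dual Descent Methods

**Definition 3.1** A quasi-distance is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. We put $B_q(x,\sigma):=\{y:q(x,y)<\sigma\}$.

The next two assumptions are in force throughout, except that definability is dropped in Example 3.1. Apart from definability, they are the standing assumptions of [1].

**Assumption 3.1** There are $\beta_1,\beta_2>0$ such that $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$ for all $x,y$.

**Assumption 3.2** The function $f$ is proper, lower semicontinuous, bounded below, continuous on $\operatorname{dom}f$, and definable.

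**Method 3.1** ([1]) *Fix $a,b>0$, $0<\bar\lambda\le\tilde\lambda$ and $x^0\in\operatorname{dom}f$. At step $k$, pick $\lambda_k\in[\bar\lambda,\tilde\lambda]$, a point $x^{k+1}$ and $w^{k+1}\in\partial f(x^{k+1})$ such that*
$$(a/\lambda_k)\,q^2(x^k,x^{k+1})\le f(x^k)-f(x^{k+1}),\tag{1}$$
$$b\lambda_k\|w^{k+1}\|^2\le f(x^k)-f(x^{k+1}).\tag{2}$$

**Remark 3.1** We call a sequence *primal* if there are $a,b'>0$ such that, for all $k$,
$$a\,q^2(x^k,x^{k+1})\le f(x^k)-f(x^{k+1}),\qquad s(x^{k+1})\le b'q(x^k,x^{k+1}).$$
These are conditions H1 and H2 of [3], written with $q$. They imply (1) and (2) with $\lambda_k=1$ and $b=a/b'^2$.

Put $e_k:=\sqrt{f(x^k)-f(x^{k+1})}$, $A:=\beta_1^{-1}(\tilde\lambda/a)^{1/2}$ and $B:=(b\bar\lambda)^{-1/2}$. We shall use (1) and (2) only through
$$\|x^{k+1}-x^k\|\le\beta_1^{-1}q(x^k,x^{k+1})\le Ae_k,\qquad s(x^{k+1})\le Be_k.\tag{3}$$

### 3.1 Convergence Analysis

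Fix a center $\tilde x\in\mathbb R^n$ and a level $v\in\mathbb R$. In the lemmas and proofs we translate so that $\tilde x=0$ and $v=0$.

Let $R>0$ and $0<c\le R^2$. Call $(x,z)\in\mathbb R^n\times\mathbb R_+$ *admissible* for $(R,c)$ if
$$\|x\|\le R,\qquad f(x)\ge0,\qquad f(x)+z^2=c.$$
All coordinates of such a pair lie in $[-R,R]$. Define
$$m(R,c):=\inf\{s(x)+2z:\ (x,z)\text{ is admissible for }(R,c)\}\in[0,+\infty].$$

**Lemma 3.1** *For each $R$, the function $m(R,\cdot)$ has finitely many zeros. There are a constant $M\ge1$, depending only on $f$ and not on $(\tilde x,v)$, and a definable function $\Phi$, with the following properties. For each $R>0$, $\Phi(R,\cdot)$ is an increasing homeomorphism of $[0,R^2]$ onto $[0,MR]$, and*
$$\Phi(R,c')-\Phi(R,c)\ge\int_c^{c'}\frac{du}{m(R,u)}+\sqrt{c'}-\sqrt c,\qquad 0\le c\le c'\le R^2.\tag{4}$$

*Proof* Let $c\mapsto X(c)=(x(c),z(c))$ be a definable curve of admissible pairs with $s(x(c))<\infty$. Differentiating $f(x(c))+z(c)^2=c$ with (D3) gives, for all but finitely many $c$,
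$$1\le\big(s(x(c))+2z(c)\big)\,\|X'(c)\|_1.\tag{5}$$
If the domain of $X$ splits into finitely many points and at most $\nu$ intervals on which all coordinates are $C^1$ and monotone, then
$$\int\|X'(c)\|_1\,dc\le2(n+1)\nu R.\tag{6}$$

Suppose that $m(R,\cdot)$ has infinitely many zeros. It then vanishes on an open interval $I$. By (D1), choose admissible pairs $X_\eta(c)$ with $s(x)+2z\le\eta$, definably in $\eta>0$ and $c\in I$. By (D2), $\nu$ can be taken independent of $\eta$. Then (5) and (6) give $|I|/\eta\le2(n+1)\nu R$ for every $\eta>0$, which is impossible.

Where $0<m(R,c)<\infty$, choose an admissible pair $X(R,c)$ with $s(x)+2z\le2m(R,c)$. Put $X(R,c)=0$ elsewhere. The choice can be made definably in $(\tilde x,v,R,c)$, so a single $\nu$, depending only on $f$, serves in (6). Set
$$\Phi_0(R,c):=\sqrt c+2\int_0^c\|\partial_uX(R,u)\|_1\,du,\qquad M:=1+4(n+1)\nu.$$
The integral is a sum of boundedly many absolute differences of one-sided limits of coordinates of $X$. Hence $\Phi_0$ is definable. It is continuous and strictly increasing in $c$, it satisfies (4) by (5), and $\Phi_0(R,R^2)\le MR$. The function
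$$\Phi(R,c):=\Phi_0(R,c)+\big(MR-\Phi_0(R,R^2)\big)\,c/R^2$$
has all the required properties. □

For $t\in\,]0,M]$, define the curve $h_t$ by
$$\Phi(R,h_t(R))=tR.$$
The function $h_t(R)$ is definable in $(t,R)$ and increasing in $t$, and $0<h_t(R)\le R^2$. These curves do not depend on the method. The method only determines a finite grid of them:
$$\kappa:=\max\{1,A(B+2)\},\qquad\varepsilon:=\frac1{6\kappa},\qquad T:=\{\varepsilon,2\varepsilon,\dots\}\cap\,]0,M],\qquad N:=\#T.$$

Consider a finite or infinite sequence that satisfies (3) and has $c_k:=f(x^k)-v\ge0$. Put $e(c):=e_k$ for $c\in\,]c_{k+1},c_k]$. Since $c_k-c_{k+1}=e_k^2$, we have, for $i<j$,
$$\int_{c_j}^{c_i}\frac{dc}{e(c)}=\sum_{k=i}^{j-1}e_k,\qquad\int_{c_j}^{c_i}\frac{dc}{e(c)^2}\le j-i.\tag{7}$$

**Definition 3.2** A *radius function* is a continuous, strictly monotone function $\rho$ on an interval $J\subset\,]\inf_kc_k,c_0]$ such that
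$$\rho(c)\ge\max\{\|x^{k+1}\|,\sqrt c\}\qquad\text{for }c\in J\cap\,]c_{k+1},c_k],\tag{8}$$
$$|\rho(c')-\rho(c)|\le A\int_c^{c'}\frac{du}{e(u)}+\sqrt{c'}-\sqrt c\qquad\text{for }c<c'\text{ in }J.\tag{9}$$

**Lemma 3.2** *Let $\rho$ be a radius function.*

(i) *If $R/2$ and $R$ are values of $\rho$, there are two consecutive elements $t,t+\varepsilon$ of $T$ such that*
$$h_\tau(R)\in J\quad\text{and}\quad R/2<\rho(h_\tau(R))<R\qquad\text{for }\tau\in\{t,t+\varepsilon\}.$$

(ii) *Suppose that each $h_t$, $t\in T$, either maps $\rho(J)$ outside $J$, or is monotone on $\rho(J)$ in the direction opposite to $\rho$. Then $\sup\rho\le2^{N+1}\inf\rho$.*

*Proof* (i) Let $c<c'$ be the two points at which $\rho$ takes the values $R/2$ and $R$, in some order. Let $u\in[c,c']\cap\,]c_{k+1},c_k]$. Since $\rho(u)\le R$, (8) shows that the pair $(x^{k+1},\sqrt{u-c_{k+1}})$ is admissible for $(R,u)$. By (3),
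$$m(R,u)\le(B+2)\,e(u).$$
Together with (9) and (4), this gives
$$R/2\le\kappa\big(\Phi(R,c')-\Phi(R,c)\big).$$
So the open interval between $\Phi(R,c)/R$ and $\Phi(R,c')/R$ has length at least $3\varepsilon$, and it contains two consecutive elements of $T$. The corresponding levels $h_\tau(R)$ lie in $]c,c'[$.

(ii) If the conclusion fails, $\rho(J)$ contains numbers $R_j=2^jR_0$ for $0\le j\le N+1$. By (i), for each $1\le j\le N+1$ there is $t_j\in T$ with
$$R_{j-1}<\rho(h_{t_j}(R_j))<R_j.$$
There are $i<j$ with $t_i=t_j=:t$, and then $\rho(h_t(R_i))<\rho(h_t(R_j))$. But $h_t$ takes a value in $J$, so it is monotone in the direction opposite to $\rho$. This gives the reverse inequality, a contradiction. □

We can now prove the main convergence result.

**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on $f,a,b,\bar\lambda,\tilde\lambda,\beta_1$, such that every $\tilde x\in\operatorname{dom}f$ admits $\delta>0$ with the following property. Let $\{x^k\}$ be generated by Method 3.1, with $f(x^0)\ge f(\tilde x)$ and*
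$$d_0:=q(\tilde x,x^0)+\sqrt{f(x^0)-f(\tilde x)}<\delta.$$

(i) *For every $p$ such that $f(x^p)\ge f(\tilde x)$,*
$$\sum_{k=0}^{p-1}\big(q(x^k,x^{k+1})+e_k\big)\le Cd_0.\tag{10}$$

(ii) *Let $\sigma>(1+C)d_0$, and suppose that $x^k\in B_q(\tilde x,\sigma)$ implies $f(x^{k+1})\ge f(\tilde x)$. Then all iterates lie in $B_q(\tilde x,\sigma)$, and (10) holds with $p=\infty$. The sequence converges to a critical point $\bar x$ with $f(\bar x)=f(\tilde x)$ and $q(\tilde x,\bar x)\le(1+C)d_0$.*

*Proof* Take the center $\tilde x$ and the level $v=f(\tilde x)$. Since $0<h_t(R)\le R^2$, (D2) provides $\bar R>0$ such that every $h_t$, $t\in T$, is increasing on $]0,\bar R]$. Put
$$R_*:=\|x^0\|+(1+A)\sqrt{c_0}\le\max\{\beta_1^{-1},1+A\}\,d_0.$$
Choose $\delta$ so small that $d_0<\delta$ implies $2^{N+1}R_*<\bar R$.

(i) If $c_p=c_0$, the sum in (10) vanishes. Otherwise, define
$$\rho(c):=R_*+A\int_c^{c_0}\frac{du}{e(u)},\qquad c\in\,]c_p,c_0].\tag{11}$$
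For $c\in\,]c_{k+1},c_k]$, relations (3) and (7) and the bound $e_k\le\sqrt{c_0}$ give
$$\|x^{k+1}\|\le\|x^0\|+A\sum_{j<k}e_j+A\sqrt{c_0}\le\rho(c).$$
Also $\sqrt c\le R_*$. Thus $\rho$ is a decreasing radius function.

Apply Lemma 3.2(ii) to its restriction to $J:=\{c:\rho(c)\le\bar R\}$. We get $\sup_J\rho\le2^{N+1}R_*<\bar R$. By continuity, $J$ is the whole interval $]c_p,c_0]$. Letting $c\downarrow c_p$, we obtain
$$A\sum_{k<p}e_k\le2^{N+1}R_*.$$
With (3), this proves (10). Since $N\le6\kappa M$, the constant does not depend on $\tilde x$.

(ii) The point $x^0$ lies in $B_q(\tilde x,\sigma)$. If $x^k$ does, then $f(x^{k+1})\ge f(\tilde x)$, and (i) gives
$$q(\tilde x,x^{k+1})\le(1+C)d_0<\sigma.$$
So all iterates lie in the ball, (10) holds with $p=\infty$, and $x^k$ converges to some $\bar x$ with $q(\tilde x,\bar x)\le(1+C)d_0$.

Lower semicontinuity gives $\bar x\in\operatorname{dom}f$, and hence $f(x^k)\to f(\bar x)$. As $s(x^{k+1})\le Be_k\to0$, the point $\bar x$ is critical.

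Finally, reduce $\delta$ so that $\delta\le1$, $(1+C)\delta\le\beta_1$, and $m(1,\cdot)$ has no zero in $]0,\delta^2]$. If $c:=f(\bar x)-v$ were positive, then $(\bar x,0)$ would be admissible for $(1,c)$. This would give $m(1,c)=0$ with $c\le\delta^2$. Hence $f(\bar x)=v$. □

The implication required in (ii) is part of hypothesis (10) of [1]. It holds automatically when $\tilde x$ is a global minimizer, or the limit of the sequence. Applying the theorem to the tails of a convergent sequence gives the following.

**Corollary 3.1** *If a sequence generated by Method 3.1 converges to $\bar x$, then, for all large $k$,*
$$q(x^k,\bar x)\le\sum_{j\ge k}q(x^j,x^{j+1})\le C\Big(q(\bar x,x^k)+\sqrt{f(x^k)-f(\bar x)}\Big).$$
*If, moreover, $f$ has a Lipschitz gradient near $\bar x$, then $\sum_{j\ge k}q(x^j,x^{j+1})\asymp q(x^k,\bar x)$.*

The last assertion holds because $\bar x$ is critical, so that $f(x)-f(\bar x)=O(\|x-\bar x\|^2)$.

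For nonsmooth $f$, the square root in $d_0$ cannot be omitted. Take $f(x_1,x_2)=|x_1|$ and $0<\eta\le1$. The step from $(\eta,0)$ to $(0,\sqrt\eta)$ satisfies (1) and (2) with the Euclidean distance, $a=1/2$ and $\lambda_k=1$.

**Example 3.1** *The KL property does not suffice in Theorem 3.1.* Let $R_1=1/4$ and $R_{j+1}=R_j^2$. Define $f:\mathbb R\to\mathbb R_+$ by
$$f(x):=\min\{x-R_{j+1},\ R_j^3(R_j-x)\}\qquad\text{on }[R_{j+1},R_j],$$
and $f:=0$ outside $]0,R_1[$. This function is Lipschitz. On $]R_{j+1},R_j[$ we have $\partial f(x)\subset\{1,-R_j^3\}$ and $f\le R_j^4$. Thus $s\ge f^{3/4}$, and $f$ has the KL property at its minimizer $0$, with $\varphi(c)=4c^{1/4}$.

Take the usual distance, and let
$$x^0=2R_j^2,\qquad x^{k+1}=\min\{x^k+R_j^3,\ R_j\}.$$
Conditions (1) and (2) hold with $a=b=\lambda_k=1$; at $R_j$ we use $0\in\partial f(R_j)$. For $\tilde x=0$ we have $d_0\le3R_j^2$, whereas the length is at least $R_j/2$. Letting $j\to\infty$ shows that (10) fails for every $C$ and $\delta$.

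### 3.2 Exact Rates

We treat convergence and escape together. An *end* is one of the following:

- a point $\bar x\in\operatorname{dom}f$, for which we put $\tilde x=\bar x$, $v=f(\bar x)$ and $r_\infty=0$;
- a pair $(\infty,v)$ with $v\in\mathbb R$, for which we put $\tilde x=0$ and $r_\infty=+\infty$.

**Definition 3.3** A *descent arc* at an end is a definable curve $\xi$ in $\operatorname{dom}f$, defined for $r>0$ near $r_\infty$, with $\|\xi(r)-\tilde x\|=r$. Its *profile* $\gamma(r):=f(\xi(r))-v$ is required to be positive and to satisfy
$$\gamma(r)\to0,\qquad\gamma(r)=o(r^2),\qquad s(\xi(r))\lesssim|\gamma'(r)|\qquad\text{as }r\to r_\infty.$$
Two profiles are *equivalent* if their inverse functions satisfy $\gamma_1^{-1}\asymp\gamma_2^{-1}$ near $0^+$.

By (D2), a profile is $C^2$ and strictly monotone near $r_\infty$. As $r\to r_\infty$,
$$|\gamma'(r)|\text{ decreases to }0,\qquad\gamma'(r)=o(r),\qquad\gamma''(r)\to0,\qquad\|\xi'(r)\|\to1.\tag{12}$$
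The first three statements use only that $\gamma$ is definable, positive, tends to $0$ and is $o(r^2)$.

Let $y_\gamma$ be a solution of
$$\dot y=-\gamma'(y)$$
that starts close to $r_\infty$. By (12), it is defined for all $t\ge0$ and tends monotonically to $r_\infty$.

**Lemma 3.3** *Fix an end and $D>0$. Let $g$ be a positive definable function with $g\to0$ and $g'\to0$ at $r_\infty$. Suppose that*
$$\mu(r):=\inf\{s(x):\ \|x\|\le Dr,\ f(x)=g(r)\}$$
*is finite near $r_\infty$. Then $|g'|\lesssim\mu$. If also $\mu\lesssim|g'|$ and $g=o(r^2)$, there is a profile $\gamma$ with $\gamma^{-1}\asymp g^{-1}$.*

*Proof* Near $r_\infty$ we have $g'\ne0$. Choose a definable curve with
$$\|x(r)\|\le Dr,\qquad f(x(r))=g(r),\qquad s(x(r))\le\mu(r)+g'(r)^2.$$
By (D2), $x(r)/r$ and $x'(r)$ have a common limit $\omega\in\mathbb R^n$. By (D3),
$$|g'|\le s(x(r))\,\|x'(r)\|\le(\mu+g'^2)\,\|x'(r)\|.$$
Since $g'\to0$, this proves $|g'|\lesssim\mu$.

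If $\mu\lesssim|g'|$, the same inequality shows that $\omega\ne0$. The function $\|x(r)\|$ is then asymptotic to $\|\omega\|r$, and its derivative tends to $\|\omega\|$. We may therefore use it as a new parameter and put $\xi(\|x(r)\|):=x(r)$. Then
$$\gamma(\|x(r)\|)=g(r),\qquad|\gamma'(\|x(r)\|)|\asymp|g'(r)|.$$
If $g=o(r^2)$, it follows that $\xi$ is a descent arc and that $\gamma^{-1}\asymp g^{-1}$. □

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold. Let $\{x^k\}$ be generated by Method 3.1 and not eventually constant, and let $v:=\lim f(x^k)$. Either $x^k$ converges to a critical point $\bar x$, or $\|x^k\|\to\infty$. Consider the end $\bar x$ or $(\infty,v)$ accordingly, and put*
$$L_k:=\sum_{j\ge k}q(x^j,x^{j+1})\quad\text{in the first case},\qquad L_k:=\sum_{j<k}q(x^j,x^{j+1})\quad\text{in the second}.$$
*Exactly one of the following holds.*

(a) *The sequence converges, $L_k\lesssim\sqrt{f(x^k)-v}$, and there is $Q<1$ such that $f(x^{k+1})-v\le Q\,(f(x^k)-v)$ for all large $k$.*

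(b) *There are a profile $\gamma$ at this end and times $t_k\asymp k$ such that*
$$q(x^k,\tilde x)\asymp L_k\asymp\gamma^{-1}\big(f(x^k)-v\big)\asymp y_\gamma(t_k).\tag{13}$$

*In case (b), $\gamma$ may be replaced by any equivalent profile. Its class belongs to a finite list that depends only on $f$ and the end, and not on $q$ or the constants of the method.*

*Proof* If the sequence has a cluster point $\bar x$, then $v=f(\bar x)$ by Assumption 3.2. Theorem 3.1, applied from a suitable index on, shows that $x^k\to\bar x$ and that $\bar x$ is critical. Otherwise $\|x^k\|\to\infty$. In both cases $c_k\to0$. Moreover $c_k>0$ for all $k$, since the sequence is not eventually constant.

*Step 1: there is a radius function on $]0,c_0]$ with $\rho(c)\to r_\infty$ as $c\downarrow0$, and*
$$\|x^k\|\le\rho(c_k)\asymp\|x^k\|+\sqrt{c_k},\qquad\|x^k\|\lesssim L_k\lesssim\rho(c_k).\tag{14}$$

In the convergent case, take
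$$\rho(c):=\sqrt c+A\int_0^c\frac{du}{e(u)}.$$
Since $\|x^k\|\le A\sum_{j\ge k}e_j$, this is an increasing radius function. Theorem 3.1 gives $\sum_{j\ge k}e_j\lesssim\|x^k\|+\sqrt{c_k}$, and (14) follows.

In the unbounded case, take the decreasing function (11) on $]0,c_0]$. Only the bound $\rho(c_k)\lesssim\|x^k\|$ needs proof. Choose $\bar R$ such that all $h_t$, $t\in T$, are monotone on $[\bar R,\infty[$. Then choose $i$ with $c_i<\min_{t\in T}h_t(\bar R)$. For large $k$, define
$$\hat\rho(c):=\bar R+\sqrt{c_0}+\|x^k\|+A\int_{c_k}^c\frac{du}{e(u)},\qquad c\in\,]c_k,c_i].$$
Summing (3) backwards from $x^k$ shows that $\hat\rho$ is an increasing radius function. On $[\bar R,\infty[$, each $h_t$ is either nonincreasing or larger than $c_i$. Lemma 3.2(ii) therefore yields
$$A\sum_{j=i}^{k-1}e_j\le2^{N+1}\big(\bar R+\sqrt{c_0}+\|x^k\|\big),$$
which is the required bound.

*Step 2: $\rho$ is comparable to one of finitely many definable functions.*

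Let $S$ be the set of $t\in\,]0,M]$ such that $h_t(R)\to0$ as $R\to r_\infty$. For $t\in S$, the function $h_t$ is strictly monotone near $r_\infty$. Its inverse $\psi_t$ is defined near $0^+$ and is monotone in the same direction as $\rho$.

Write $t\sim t'$ if $\psi_t\asymp\psi_{t'}$. This says that, for some $D>1$ and all $R$ near $r_\infty$, the number $h_{t'}(R)$ lies between $h_t(R/D)$ and $h_t(DR)$. So $\sim$ is a definable equivalence relation on $S$. Its classes are intervals, because $h_t$ increases with $t$. By (D5), finitely many of them have nonempty interior. We show that $\rho\asymp\psi_t$ for some $t$ in one of these classes.

Put $R_j=2^{-j}$ in the convergent case and $R_j=2^j$ in the unbounded case. For large $j$, Lemma 3.2(i) provides $t(j),t(j)+\varepsilon\in T$. Let $\tau_j$ be either of the two sequences $t(j)$ and $t(j)+\varepsilon$, and put $l_j:=h_{\tau_j}(R_j)$. Since $R_j/2<\rho(l_j)<R_j$, the levels $l_j$ decrease to $0$.

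For large $j$, the value $\tau_j$ is taken infinitely often. Hence $\tau_j\in S$ and $\psi_{\tau_j}(l_j)=R_j$. From $l_{j+1}<l_j$ we obtain
$$\psi_{\tau_{j+1}}(l_j)\ge R_{j+1}=\tfrac12\,\psi_{\tau_j}(l_j)\qquad\text{in the convergent case},$$
$$\psi_{\tau_{j+1}}(l_j)\le R_{j+1}=2\,\psi_{\tau_j}(l_j)\qquad\text{in the unbounded case}.$$
The finitely many ratios $\psi_t/\psi_{t'}$, with $t,t'\in S\cap T$, have limits in $[0,\infty]$. The corresponding classes are thus totally ordered by growth. The inequalities above show that the class of $\tau_j$ is eventually monotone in $j$, and hence eventually constant.

Let $\psi=\psi_t$ with $t$ in this final class. Then $\psi(l_j)\asymp R_j\asymp\rho(l_j)$. Monotonicity on the intervals $[l_{j+1},l_j]$ gives
$$\rho\asymp\psi\qquad\text{near }0^+.$$
This holds for both choices of $\tau_j$. Hence $t(j)\sim t(j)+\varepsilon$ for large $j$, and the class has nonempty interior.

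*Step 3: a lower bound for the decrease, and the linear case.*

Let $g$ be a positive definable function that tends to $0$ at $r_\infty$ and satisfies $g^{-1}\asymp\rho$. An example is $g=\psi^{-1}$. We have $g'\to0$; when $r_\infty=0$, this is because $\rho(c)\ge\sqrt c$ forces $g=O(r^2)$.

Put $r_k:=g^{-1}(c_k)$. This sequence tends monotonically to $r_\infty$, and (14) gives $\|x^k\|\le Dr_k$ for some $D$ and all large $k$. The function $\mu$ of Lemma 3.3 satisfies $\mu(r_{k+1})\le s(x^{k+1})\le Be_k$. Being definable, it is finite near $r_\infty$. The lemma gives
$$|g'(r_{k+1})|\lesssim\mu(r_{k+1})\le Be_k.\tag{15}$$

The ratio $\psi(c)/\sqrt c$ has a limit in $]0,\infty]$. Suppose that the limit is finite. Then $r_\infty=0$ and $\rho\asymp\sqrt c$. Taking $g(r)=r^2$ in (15), we get
$$c_{k+1}\lesssim e_k^2=c_k-c_{k+1}.$$
Together with (14), this proves (a).

From now on, suppose that $\sqrt c=o(\psi(c))$. Then (14) gives
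$$\|x^k\|\asymp L_k\asymp\rho(c_k),\qquad\sqrt{c_k}=o(L_k).\tag{16}$$
In particular, (a) fails.

*Step 4: there is a profile $\gamma$ with $\gamma^{-1}\asymp\rho$.*

Let $g$ and $r_k$ be as in Step 3, and put $\Delta_k:=|r_k-r_{k+1}|$. Now $g=o(r^2)$, so $g''\to0$. Taylor's formula gives
$$e_k^2=g(r_k)-g(r_{k+1})\le|g'(r_{k+1})|\,\Delta_k+o(1)\,\Delta_k^2.\tag{17}$$

Suppose that $\mu/|g'|\to\infty$. By (15), $|g'(r_{k+1})|=o(e_k)$, and then (17) gives $e_k=o(\Delta_k)$. Sum this over $j\ge k$ in the convergent case, and over $j<k$ in the unbounded case. Since $r_k$ is monotone, we obtain $\rho(c_k)=o(r_k)$. This contradicts $g^{-1}\asymp\rho$.

The definable ratio $\mu/|g'|$ is therefore bounded near $r_\infty$, and Lemma 3.3 provides the profile.

*Step 5: counting the iterations.*

Let $\gamma$ be any profile with $\gamma^{-1}\asymp\rho$, and take $g=\gamma$ in Steps 3 and 4. By (16), it remains to find $t_k\asymp k$ with $y_\gamma(t_k)\asymp r_k$. Let
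$$\Theta(r):=\Big|\int_{y_\gamma(0)}^r\frac{du}{\gamma'(u)}\Big|$$
be the time at which $y_\gamma$ reaches $r$.

By (15) and (17), $e_k^2\lesssim e_k\Delta_k+\Delta_k^2$, so $e_k\lesssim\Delta_k$. Since $|\gamma''|\le1$ near $r_\infty$,
$$|\gamma'(r_k)|\le|\gamma'(r_{k+1})|+\Delta_k\lesssim\Delta_k.$$
By (12), it follows that $\Theta(r_{k+1})-\Theta(r_k)\ge\Delta_k/|\gamma'(r_k)|\gtrsim1$. Hence
$$k\lesssim\Theta(r_k).\tag{18}$$

For the opposite estimate, fix $D\ge1$ with $\gamma^{-1}/D\le\rho\le D\gamma^{-1}$ near $0^+$. Put $\sigma_j=(4D^2)^{-j}$ in the convergent case and $\sigma_j=(4D^2)^j$ in the unbounded case. The levels $u_j:=\gamma(\sigma_j)$ decrease to $0$, and
$$|\rho(u_j)-\rho(u_{j+1})|\ge\frac{3\sigma_j}{4D}.$$
Since $\sqrt{u_j}=o(\sigma_j)$, (9) gives $\int_{u_{j+1}}^{u_j}dc/e(c)\gtrsim\sigma_j$. By the Cauchy–Schwarz inequality and the monotonicity of $|\gamma'|$,
$$\int_{u_{j+1}}^{u_j}\frac{dc}{e(c)^2}\gtrsim\frac{\sigma_j^2}{u_j-u_{j+1}}\gtrsim\frac{\sigma_j}{|\gamma'(\sigma_j)|}\gtrsim\Theta(\sigma_j)-\Theta(\sigma_{j-1}).$$
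For large $k$, define $i=i(k)$ by $u_{i+2}<c_k\le u_{i+1}$. Then $\sigma_i\asymp r_k$. Summing over $j\le i$ and using (7), we get
$$\Theta(\sigma_i)\lesssim k.\tag{19}$$

Let $t_k$ be the point of $[\Theta(\sigma_i),\Theta(r_k)]$ nearest to $k$. By (18) and (19), $t_k\asymp k$. Moreover $y_\gamma(t_k)$ lies between $\sigma_i$ and $r_k$, so $y_\gamma(t_k)\asymp r_k$. This proves (13).

Conversely, (13) implies $\sqrt{c_k}=o(L_k)$, so (a) and (b) exclude each other. The finite list is the one found in Step 2. □

**Corollary 3.2** *Suppose in addition that the structure is polynomially bounded. To each end there corresponds a finite set of exponents $\ell$, with $\ell>2$ at a point and $\ell<0$ at infinity, such that every sequence in case (b) satisfies*
$$q(x^k,\tilde x)\asymp L_k\asymp k^{1/(2-\ell)},\qquad f(x^k)-v\asymp k^{\ell/(2-\ell)}\tag{20}$$
*for one of these exponents. They are rational if $f$ is semialgebraic or globally subanalytic.*

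*Proof* By (D4), $\gamma(r)$ is asymptotic to $\alpha r^\ell$. Definition 3.3 forces $\ell>2$ if $r_\infty=0$, and $\ell<0$ if $r_\infty=\infty$. Equivalent profiles have the same exponent. By (D2), $|\gamma'(r)|\asymp r^{\ell-1}$, so $y_\gamma(t)\asymp t^{1/(2-\ell)}$. Now apply (13). □

**Remark 3.2** In the setting of Corollary 3.2, let $f$ have KL exponent $\theta\in\,]1/2,1[$ at $\bar x$. Along a descent arc we have $r^{\ell\theta}\lesssim s(\xi(r))\lesssim r^{\ell-1}$, so $\ell\le1/(1-\theta)$. Therefore
$$\frac1{\ell-2}\ge\frac{1-\theta}{2\theta-1},$$
and (20) implies the order of convergence in [1, Theorem 3.3(ii)].

Other speeds occur in structures that are not polynomially bounded. The profile $\exp(-1/r)$ at a point gives $q(x^k,\bar x)\asymp1/\log k$. The profile $\exp(-r)$ at infinity gives $\|x^k\|\asymp\log k$.

## 4 Variational Rationality and the Two Discrepancies

In the behavioral reading of [1], $q(x,y)$ is the cost of being able to move from $x$ to $y$, and $f$ measures dissatisfaction. An agent heading for $\bar x$ faces a primal discrepancy $q(x^k,\bar x)$ and a dual discrepancy $f(x^k)-f(\bar x)$.

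For a definable $f$ with Lipschitz gradient, Corollary 3.1 says that gradual change is not wasteful near the goal. The total cost of all remaining changes is at most a constant multiple of the cost of one direct move. Theorem 3.2 says that, when tension is reduced slowly, the two discrepancies are tied together by one of finitely many laws. In the semialgebraic case, the law reads
$$f(x^k)-f(\bar x)\asymp q(x^k,\bar x)^\ell.$$

## 5 Comparison of the Primal and Dual Speeds

Every primal sequence is a dual one, by Remark 3.1. The next result is the converse at the level of speeds.

**Theorem 5.1** *Let Assumptions 3.1 and 3.2 hold, and fix an end. For every profile $\gamma$ at this end, there is a primal sequence, with suitable constants $a,b'$, that tends to the end and satisfies (13). Consequently, the profiles at the end form finitely many equivalence classes. These are exactly the classes realized by dual sequences, and exactly those realized by primal sequences.*

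*Proof* Let $\xi$ be a descent arc with profile $\gamma$. By (12), we may choose $r_0$ such that, between $r_0$ and $r_\infty$,
$$0<|\gamma'(r)|\le r/2,\qquad|\gamma''(r)|\le1,\qquad\|\xi'(r)\|\le2,\qquad s(\xi(r))\le K|\gamma'(r)|$$
for some constant $K$. Define
$$r_{k+1}:=r_k-\gamma'(r_k),\qquad x^k:=\xi(r_k).$$
Then $r_k$ tends monotonically to $r_\infty$. Since $\|\xi(r)-\tilde x\|=r$,
$$|\gamma'(r_k)|\le\|x^{k+1}-x^k\|\le2|\gamma'(r_k)|.$$
The bound on $\gamma''$ gives
$$f(x^k)-f(x^{k+1})\ge\tfrac12\gamma'(r_k)^2\ge\tfrac18\|x^{k+1}-x^k\|^2,$$
$$s(x^{k+1})\le K|\gamma'(r_{k+1})|\le2K|\gamma'(r_k)|\le2K\|x^{k+1}-x^k\|.$$
By Assumption 3.1, the sequence is primal.

It satisfies $\|x^k-\tilde x\|=\gamma^{-1}(f(x^k)-v)$, which excludes case (a) of Theorem 3.2. So (13) holds with some profile $\hat\gamma$ whose class is in the finite list. The definable ratio $\hat\gamma^{-1}/\gamma^{-1}$ stays between two positive constants along $c_k\to0$. Its limit is therefore finite and positive, and $\gamma$ is equivalent to $\hat\gamma$. The remaining assertions follow from Theorem 3.2 and Remark 3.1. □

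Thus, for definable functions, the extra freedom in condition (2) creates no new sublinear order of convergence and no new order of escape. The comparison in [1, Sect. 5] concerns the constants in two upper bounds of the same order, since $\sum_{j<k}\lambda_j\asymp k$.

**Example 5.1** *The gain over the KL estimates can be arbitrarily large.* For an integer $p\ge3$, let
$$f:=P^2,\qquad P(x_1,x_2):=x_2^3+x_1^{2p}x_2+x_1^{2p+2}.$$
The origin is a global minimizer. On the axis $x_2=0$ we have $f=x_1^{4p+4}$ and $\|\nabla f\|\asymp|x_1|^{4p+2}$. So every desingularizing function at the origin satisfies $\varphi(c)\gtrsim c^{1/(2p+2)}$, and every KL exponent is at least $(2p+1)/(2p+2)$.

For $x^0=(0,\eta)$ with small $\eta>0$, the capture radius in [1, Theorem 3.1] is therefore at least of order $\eta^{3/(p+1)}$. Theorem 3.1 gives a radius of order $\eta$.

Likewise, [1, Theorem 3.3] gives at best the rate $O(k^{-1/(2p)})$. To find the true rate, note that
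$$\partial_2P=3x_2^2+x_1^{2p},\qquad|P|\le(|x_2|+x_1^2)\,\partial_2P.$$
Hence $2f\le(|x_2|+x_1^2)\|\nabla f\|$. Along a semialgebraic descent arc, $\|\nabla f\|\lesssim f/r$. This forces $|x_2|\asymp r$, and so $f\asymp r^6$. Conversely, $r\mapsto(0,r)$ is a descent arc. The only exponent at the origin is thus $\ell=6$.

Case (a) cannot occur, because $f(x)=o(\|x\|^2)$. Every dual descent sequence that converges to the origin without terminating therefore satisfies
$$q(x^k,0)\asymp k^{-1/4},\qquad f(x^k)\asymp k^{-3/2},$$
whatever the value of $p$. Such sequences exist by Theorem 5.1.

## 6 Conclusions

For definable objective functions and quasi-distances equivalent to the norm, the capture theorem for dual descent methods holds without a desingularizing function. The sublinear speeds and the escape speeds are given by finitely many profiles at each end, and they are the same for primal and dual methods.

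The threshold $\delta$ in Theorem 3.1 is not explicit, and the constant $C$ that our proof produces is exponential in $N$. The constants in the two-sided rates may depend on the sequence, and we have not compared the ratios of linear convergence of the two methods. Effective versions of these estimates for polynomials of a given degree are a natural next question.
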